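\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of a Concentration Bound\\ for the Two-Timescale Actor-Critic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All-time concentration bounds control the whole future trajectory of a learning algorithm on a single event of high probability. Panda and Bhatnagar recently gave such a bound for average-reward, two-timescale actor-critic with a linear critic. We give a short, self-contained proof of their theorem. The actor error, the critic error, the error in the average reward and the Markov noise are placed in one scalar potential. This potential obeys a linear recursion with bounded martingale noise, and Ville's inequality finishes the proof. The argument needs fewer hypotheses and gives a stronger conclusion. For a deviation $\delta$, the tail exponent contains $\delta^2$ in place of $\delta^4$. The radius is linear in the approximation error, and its non-vanishing mixing term disappears.
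\end{abstract}

\section{Introduction}

An actor-critic (AC) algorithm learns a policy and an estimate of its value function from one stream of transitions. In the two-timescale version the critic takes larger steps than the actor, which lets it follow the value function of the changing policy. In the average-reward setting a third recursion estimates the reward per step. The three recursions are coupled, and the Markov chain that drives them depends on the actor.

\citet[Theorem~1]{PB} bound the probability that the actor parameter ever leaves a prescribed neighbourhood of the optimum after a time $n_0$. Their proof compares the actor with a noiseless auxiliary trajectory and derives separate weighted-sum estimates for the critic and the reward estimator. The Markov noise in each of the three recursions is handled by summation by parts. A concentration theorem for weighted martingale sums is then applied to four sums, inside an induction over events.

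In this paper we prove their theorem from one inequality,
\[
W_{t+1}\le W_t-m\beta_t(W_t-R)+\beta_t\xi_{t+1}.
\]
Here $W_t$ is a small perturbation of the actor error, $\beta_t$ is the actor step size, $m$ is the concavity constant, $R$ is a deterministic radius, and $\xi_{t+1}$ is a bounded martingale difference. We never have to show that the critic is accurate. When the critic error is multiplied by the ratio of the two step sizes, it becomes small merely because it is bounded, yet its drift is still large enough to cancel the bias that the critic causes in the actor.

The proof uses no auxiliary trajectory, no tracking bound and no summation by parts. Beyond elementary facts, it relies only on the policy gradient theorem and Ville's inequality, both stated below.

\section{Related Works}

The asymptotic theory of AC methods was developed by \citet{KB}, \citet{KT} and \citet{BSGL}, among others. \citet{Wu} proved finite-time bounds in expectation for the two-timescale algorithm under Markovian sampling.

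Concentration bounds that hold from some time onward were obtained for one timescale by \citet{TB} and \citet{CBD}, and for two timescales by \citet{Dalal} and \citet{BP}. The work closest to ours is \citet{PB}, whose model and theorem we take up; we know of no other proof of that theorem. \citet{SBM} study projected two-timescale recursions with controlled Markov noise through a blockwise ODE comparison and the Skorokhod map. They allow more general slow dynamics, and some of their schedules give faster rates than ours. Their constraint sets are polyhedra and their polynomial step sizes have exponents above $1/2$, neither of which is assumed here. For a single timescale, \citet{Chandak} gives an elementary analysis of unprojected contractive iterations with martingale noise, and \citet{LLZ} obtain polynomial exit bounds under adaptive Markov noise.

Each of our tools has a precedent. Composite Lyapunov functions for two timescales come from singular perturbation theory; see \citet{GSY}, and \citet{Doan} for weighting the fast error by the ratio of step sizes. That ratio also appears in the telescoping sums of \citet{PB}. Treating Markov noise by the Poisson equation and adding a corrector to the Lyapunov function are classical \citep{BMP,KY}, and \citet{AMZ} use them for concentration. The smoothed norm that we use is the familiar pseudo-Huber function. Our scalar lemma is an exponential drift bound in the tradition of \citet{Hajek}. For related uses of drift bounds and of Ville's inequality in stochastic approximation, see \citet{LWY} and \citet{CMZ}. Our contribution is to combine these tools in one potential built from unsquared errors, in which the coupling terms cancel exactly.

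\section{Background}

\subsection{Markov Decision Process}

Let $S$ and $A$ be finite sets of states and actions, $P(s'|s,a)$ a transition law, and $r(s,a)$ a reward with $|r|\le U_r$. A policy $\pi_\theta$, $\theta\in\RR^d$, induces a transition matrix $P_\theta$ on $S$ with stationary distribution $\mu_\theta$. Put $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. We write $o=(s,a,s')$ for a transition, and $\EE_\theta$ for the mean when $o$ has law $\mu_\theta(s)\pi_\theta(a|s)P(s'|s,a)$. The average reward and the differential value function of $\pi_\theta$ are
\[
L(\theta)=\EE_\theta[r(s,a)],\qquad
V^\theta(s)=\sum_{t\ge0}\EE[r(s_t,a_t)-L(\theta)\mid s_0=s],
\]
where the actions in the sum follow $\pi_\theta$. The policy gradient theorem \citep{Sutton} states that
\begin{equation}\label{eq:pg}
\nabla L(\theta)=\EE_\theta\big[\big(r(s,a)-L(\theta)+V^\theta(s')-V^\theta(s)\big)\psi_\theta(s,a)\big].
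\end{equation}

\subsection{Function Approximation}

The critic represents $V^\theta(s)$ by $\phi(s)^\top v$ for a feature map $\phi:S\to\RR^{d'}$. Its target $v^*(\theta)$ solves $\Ab_\theta v^*(\theta)+\mathbf b_\theta=0$, where
\[
\Ab_\theta=\EE_\theta\big[\phi(s)(\phi(s')-\phi(s))^\top\big],\qquad
\mathbf b_\theta=\EE_\theta\big[(r(s,a)-L(\theta))\phi(s)\big].
\]

\subsection{Two-Timescale Actor-Critic Algorithm}

Let $\bar\Gamma$ and $\Gamma$ be the Euclidean projections onto nonempty compact convex sets $\bar C\subset\RR^d$ and $C\subset\RR^{d'}$, with $\norm\theta\le U_\theta$ on $\bar C$. For $x=(\theta,v,\ell)$ and $o=(s,a,s')$, let $\zeta(x,o)=r(s,a)-\ell+(\phi(s')-\phi(s))^\top v$ be the temporal difference, and set
\[
h^1(x,o)=\zeta(x,o)\psi_\theta(s,a),\qquad
h^2(x,o)=\zeta(x,o)\phi(s),\qquad
h^3(x,o)=r(s,a)-\ell .
\]
The algorithm maintains $x_t=(\theta_t,v_t,L_t)$, starting from a given $x_0$ and an arbitrarily distributed state $s_0$. At time $t$ it draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. With $o_t=(s_t,a_t,s_{t+1})$ and $h^i_t=h^i(x_t,o_t)$, it then sets
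\begin{equation}\label{eq:alg}
\theta_{t+1}=\bar\Gamma(\theta_t+\beta_th^1_t),\qquad
v_{t+1}=\Gamma(v_t+\alpha_th^2_t),\qquad
L_{t+1}=L_t+\gamma_th^3_t .
\end{equation}
This is Algorithm~1 of \citet{PB}. As there, the step sizes are
\[
\beta_t=\frac{c_\beta}{(1+t)^{\sigma}},\qquad
\alpha_t=\frac{c_\alpha}{(1+t)^{\nu}},\qquad
\gamma_t=\frac{c_\gamma}{(1+t)^{\nu}},
\]
with $0<\nu<\sigma\le1$ and $c_\alpha,c_\beta,c_\gamma>0$. We write $b_{n_0}(n)=\sum_{t=n_0}^n\beta_t$.

\section{Assumptions and Main Result}

\subsection{Assumptions}

The following assumptions are all made in \citet{PB}. We need them only for $\theta\in\bar C$.

\begin{assumption}\label{as:feat}
$\norm{\phi(s)}\le1$ for every $s$.
\end{assumption}

\begin{assumption}\label{as:neg}
There is $\lambda>0$ with $y^\top\Ab_\theta y\le-\lambda\norm y^2$ for all $y$ and $\theta$.
\end{assumption}

Since $\Ab_\theta$ is continuous on the compact set $\bar C$ (Appendix~\ref{sec:poisson}), this just says that each $\Ab_\theta$ is negative definite.

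\begin{assumption}\label{as:pol}
For all $s$ and $a$, we have $\norm{\psi_\theta(s,a)}\le B$, the map $\theta\mapsto\psi_\theta(s,a)$ is $K$-Lipschitz, and the map $\theta\mapsto\pi_\theta(a|s)$ is Lipschitz. Here $B,K>0$.
\end{assumption}

\begin{assumption}[Uniform Ergodicity]\label{as:erg}
There are $b>0$ and $k\in(0,1)$ with $d_{TV}(P_\theta^\tau(s,\cdot),\mu_\theta)\le bk^\tau$ for all $\theta$, $s$ and $\tau\ge0$.
\end{assumption}

\begin{assumption}[Strong Concavity]\label{as:conc}
There is $m>0$ with $\langle\nabla L(\theta)-\nabla L(\theta'),\theta-\theta'\rangle\le-m\norm{\theta-\theta'}^2$ for all $\theta,\theta'\in\bar C$.
\end{assumption}

Let $\theta^*$ be the maximiser of $L$ on $\bar C$. It is characterised by $\langle\nabla L(\theta^*),\theta-\theta^*\rangle\le0$ on $\bar C$, or equivalently by $\theta^*=\bar\Gamma(\theta^*+\nabla L(\theta^*))$, which is the definition in \citet{PB}. Assumption~\ref{as:conc} therefore gives
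\begin{equation}\label{eq:conc}
\langle\theta-\theta^*,\nabla L(\theta)\rangle\le-m\norm{\theta-\theta^*}^2,\qquad\theta\in\bar C.
\end{equation}

Finally, let $\eapp$ bound $|\phi(s)^\top v^*(\theta)-V^\theta(s)|$ for all $s$ and $\theta$, and put
\[
\rho=\sup_{\theta\in\bar C}\norm{v^*(\theta)-\Gamma(v^*(\theta))},\qquad
\epsilon_0=\eapp+(1+2/\lambda)\rho .
\]
When $C$ contains every $v^*(\theta)$, we have $\rho=0$ and $\epsilon_0=\eapp$. The proof of Lemma~4 in \citet{PB} uses this containment. It is not among their stated assumptions, so we allow $\rho>0$.

\subsection{Concentration Bound Results}

Constants may depend on the MDP, the features, the policy class, the projection sets, the step-size parameters, $L_0$, and $B,K,\lambda,m$. They never depend on $n_0$, $\delta$, $\varepsilon$ or the confidence level. Let
\[
q=\min\{\nu/2,\ \sigma-\nu\}.
\]

\begin{theorem}\label{thm:main}
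Under Assumptions~\ref{as:feat}--\ref{as:conc} there are constants $C_0,D>0$, independent of the bounds $\eapp$, $b$ and $k$, with the following property. For every $n_0\ge1$ and $\delta>0$, with probability at least $1-\sum_{j\ge n_0}e^{-D\delta^2j^\sigma}$,
\[
\norm{\theta_n-\theta^*}\le e^{-m\,b_{n_0}(n-1)}\norm{\theta_{n_0}-\theta^*}+2\delta+\frac{B\epsilon_0}{m}+C_0n_0^{-q}
\qquad\text{for all }n\ge n_0 .
\]
\end{theorem}

The theorem of \citet{PB} is phrased in terms of a contraction modulus $\alpha$ of the map $\theta\mapsto\theta+\nabla L(\theta)$, which they secure by smallness conditions on $B$ and $U_r$. It follows from Theorem~\ref{thm:main} by weakening each term.

\begin{corollary}[Theorem~1 of Panda and Bhatnagar]\label{cor:PB}
Let Assumptions~\ref{as:feat}--\ref{as:conc} hold, let $\theta\mapsto\theta+\nabla L(\theta)$ be $\alpha$-Lipschitz on $\bar C$, and let $d_1,d_2>0$ satisfy $2\alpha+2Bd_1+Bd_2<1$. There are constants $C_1,C_2,C_3,C_4,D>0$ such that, for all $0<\delta\le1$, $\varepsilon>0$ and $n_0\ge1$,
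\begin{align*}
&\PP\Big(\norm{\theta_n-\theta^*}\le e^{-(1-\alpha)b_{n_0}(n-1)}\varepsilon+\Delta(n_0,\delta)\ \ \forall n\ge n_0\Big)\\
&\qquad\ge1-\PP\big(\norm{\theta_{n_0}-\theta^*}>\varepsilon\big)-8\sum_{j\ge n_0}e^{-D\delta^4/\omega(j)},
\end{align*}
where $\omega(j)=n_0^{c_\beta-\sigma}j^{-c_\beta}$ if $c_\beta\le\sigma$, $\omega(j)=j^{-\sigma}$ otherwise, and
\[
\Delta(n_0,\delta)=\frac{4\delta+C_1\sqrt{\eapp}+C_2n_0^{(\nu-\sigma)/2}+C_3n_0^{-\nu/2}+C_4\sqrt{bk}}{1-\sqrt{2\alpha+2Bd_1+Bd_2}} .
\]
The constants do not depend on $\eapp$. If $\rho=0$, the term $C_4\sqrt{bk}$ can be deleted.
\end{corollary}

\begin{remark}
Since $\bar C$ is bounded, the inequality in Corollary~\ref{cor:PB} could be met vacuously by making its non-vanishing terms exceed $2U_\theta$. This is one reason to prove Theorem~\ref{thm:main}, whose only non-vanishing bias is the explicit term $B\epsilon_0/m$. We also drop the hypothesis $b\le\eapp$ of \citet{PB}. It excludes small $\eapp$, because Assumption~\ref{as:erg} at $\tau=0$ forces $b\ge1/2$ when $|S|\ge2$.
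\end{remark}

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:feat}--\ref{as:conc} hold, with $\sigma=1$ and $mc_\beta\ge1$. For every $\epsilon_1\in(0,1)$, with probability at least $1-\epsilon_1$,
\[
\norm{\theta_n-\theta^*}=O\bigg(\epsilon_0+n^{-q}+\sqrt{\frac{\log(2n/\epsilon_1)}{n}}\bigg)\qquad\text{for all }n\ge1 .
\]
\end{corollary}

The choice $\nu=1/2$ gives the exponent $q=1/4$ of \citet[Corollary~1]{PB}, where the approximation error is omitted. The choice $\nu=2/3$ gives $q=1/3$.

The proof of Theorem~\ref{thm:main} runs as follows. We measure each of the three errors by the smoothed norm $\sqrt{\norm y^2+\eta^2}$, with $\eta=n_0^{-q}$. The reward error biases only the critic, and the critic error biases only the actor, so a weighted sum of the three norms has no coupling terms in its mean drift. Adding the solution of one scalar Poisson equation turns the noise into a martingale difference. This gives the recursion displayed in the introduction, which we analyse from the last time it was below a given level. Complete proofs are in the appendix.

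\section{Conclusions and Future Work}

The all-time concentration bound for two-timescale actor-critic follows, in a sharper form, from one scalar drift inequality. The argument relies on the triangular dependence among the errors, so it may extend to constrained algorithms with three timescales. We do not claim that the exponent $q$ is optimal. It would be interesting to find an equally short argument that reaches the rate $n^{-1/2}$.

\appendix
\section{Appendix}

\subsection{Proof of Main Result}

We use two elementary lemmas, proved in Appendix~\ref{sec:lemmas}. The all-ones vector in $\RR^S$ is written $\one$.

\begin{lemma}\label{lem:poisson}
The maps $L(\theta)$ and $v^*(\theta)$ are Lipschitz on $\bar C$. There is a matrix $Z_\theta$, Lipschitz on $\bar C$, such that $(I-P_\theta)Z_\theta=I-\one\mu_\theta^\top$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $m\beta_{n_0}\le1$, and let $(\xi_{t+1})_{t\ge n_0}$ be martingale differences with $|\xi_{t+1}|\le G$. Suppose that $Y_{n_0}\le0$ and $Y_{t+1}\le(1-m\beta_t)Y_t+\beta_t\xi_{t+1}$ for all $t\ge n_0$. Then, for every $\delta>0$,
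\[
\PP\Big(\sup_{n\ge n_0}Y_n>2\delta\Big)\le\sum_{j\ge n_0}\exp\Big(-\frac{2m\delta^2}{G^2\beta_j}\Big).
\]
\end{lemma}

Only finitely many $n_0$ have $m\beta_{n_0}>1$, and a large $C_0$ covers them because $\norm{\theta_n-\theta^*}\le2U_\theta$. So assume $m\beta_{n_0}\le1$.

Except for the finitely many $t$ with $\gamma_t>1$, the estimate $L_{t+1}$ is a convex combination of $L_t$ and a reward. Thus $|L_t|\le U_L$ for a deterministic constant $U_L$, and for $t\ge1$ the iterate $x_t$ lies in the compact set $X=\bar C\times C\times[-U_L,U_L]$. For $x=(\theta,v,\ell)\in X$ define the errors
\[
e^1(x)=\theta-\theta^*,\qquad e^2(x)=v-\Gamma(v^*(\theta)),\qquad e^3(x)=\ell-L(\theta),
\]
and write $e^i_t=e^i(x_t)$. By Lemma~\ref{lem:poisson} and Assumption~\ref{as:pol}, all the maps $e^i$ and $h^i(\cdot,o)$ are bounded and Lipschitz on $X$.

From now on $t\ge n_0$. Constants in $O(\cdot)$ are deterministic and do not depend on $x$, $t$, $n_0$ or $\eapp$. Put $\eta=n_0^{-q}\le1$ and $(\kappa^1_t,\kappa^2_t,\kappa^3_t)=(\beta_t,\alpha_t,\gamma_t)$. The definition of $q$ gives
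\begin{equation}\label{eq:steps}
\kappa^i_t=O(\eta^2)\quad(i=1,2,3),\qquad \beta_t/\kappa^i_t=O(\eta)\quad(i=2,3).
\end{equation}

\paragraph{Step 1: one update.}
Let $N(y)=\sqrt{\norm y^2+\eta^2}$, so that $\norm y\le N(y)\le\norm y+\eta$. The gradient $\nabla N(y)=y/N(y)$ has norm at most $1$. The Hessian $(I-\nabla N\nabla N^\top)/N$ has norm at most $1/\eta$.

The projections in \eqref{eq:alg} do not increase the distances to $\theta^*\in\bar C$ and $\Gamma(v^*(\theta_t))\in C$. In one step the target $\theta^*$ stays fixed, while the targets for $i=2,3$ move by $O(\beta_t)=O(\eta\kappa^i_t)$. Hence $N(e^i_{t+1})\le N(e^i_t+\kappa^i_th^i_t)+O(\eta\kappa^i_t)$ for each $i$. Expand $N$ to first order at $e^i_t$. The remainder is $O((\kappa^i_t)^2/\eta)=O(\eta\kappa^i_t)$ by \eqref{eq:steps}, so
\begin{equation}\label{eq:one}
N(e^i_{t+1})\le N(e^i_t)+\kappa^i_t\big(\langle\nabla N(e^i_t),h^i_t\rangle+O(\eta)\big),\qquad i=1,2,3.
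\end{equation}

\paragraph{Step 2: the mean drift.}
Take the weights $p_1=1$ and $p_2=p_3=B/\lambda$, and define
\[
f(x,o)=\sum_{i=1}^3p_i\langle\nabla N(e^i(x)),h^i(x,o)\rangle,\qquad \bar f(x)=\EE_\theta[f(x,o)].
\]
Fix $x\in X$ and write $\bar h^i=\EE_\theta[h^i(x,o)]$. Then
\begin{align*}
\bar h^1&=\nabla L(\theta)+\EE_\theta\big[(\phi(s')^\top v-V^\theta(s'))\psi_\theta(s,a)\big],\\
\bar h^2&=\Ab_\theta(v-v^*(\theta))-e^3\,\EE_\theta[\phi(s)],\\
\bar h^3&=-e^3 .
\end{align*}
The first identity follows from \eqref{eq:pg}: terms depending only on $s$ drop out, since $\sum_a\pi_\theta(a|s)\psi_\theta(s,a)=0$. The other two follow from the definitions of $v^*(\theta)$ and $L(\theta)$. Now $v-v^*(\theta)$ is within $\rho$ of $e^2$, and $\norm{\Ab_\theta}\le2$. So \eqref{eq:conc} and Assumptions~\ref{as:feat}--\ref{as:pol} give
\begin{align*}
\langle e^1,\bar h^1\rangle&\le-m\norm{e^1}^2+B\big(\norm{e^2}+\rho+\eapp\big)\norm{e^1},\\
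\langle e^2,\bar h^2\rangle&\le-\lambda\norm{e^2}^2+\big(|e^3|+2\rho\big)\norm{e^2},\\
\langle e^3,\bar h^3\rangle&=-|e^3|^2 .
\end{align*}
Multiply line $i$ by $p_i/N(e^i)$ and add. Using $\norm y/N(y)\le1$ and $\norm y^2/N(y)=N(y)-\eta^2/N(y)\ge\norm y-\eta$, we obtain
\begin{align}
\bar f(x)&\le-m\norm{e^1}+B\big(\norm{e^2}+\rho+\eapp\big)+\frac B\lambda\big(-\lambda\norm{e^2}+|e^3|+2\rho\big)-\frac B\lambda|e^3|+O(\eta)\notag\\
&=-m\norm{e^1}+B\epsilon_0+O(\eta).\label{eq:drift}
\end{align}

\paragraph{Step 3: the Markov noise.}
Let $g(x,s)=\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)f(x,(s,a,s'))$. The bounds on the derivatives of $N$ show that $f$ and $g$ are $O(1)$ in size and $O(1/\eta)$-Lipschitz in $x$. By Lemma~\ref{lem:poisson}, the same holds for
\[
u(x,\cdot)=Z_\theta\,g(x,\cdot)+c\one,
\]
where the constant $c=O(1)$ is chosen so that $u\ge0$. The lemma also gives $(I-P_\theta)u(x,\cdot)=g(x,\cdot)-\bar f(x)\one$.

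Let $\FF_t$ be generated by $s_0,a_0,\dots,a_{t-1},s_t$, so that $x_t$ is $\FF_t$-measurable. The last identity says that
\begin{equation}\label{eq:xi}
\xi_{t+1}=f(x_t,o_t)-\bar f(x_t)+u(x_t,s_{t+1})-u(x_t,s_t)
\end{equation}
satisfies $\EE[\xi_{t+1}\mid\FF_t]=0$. It is $\FF_{t+1}$-measurable, and $|\xi_{t+1}|\le G$ for a positive constant $G=O(1)$. Moreover $\norm{x_{t+1}-x_t}=O(\eta^2)$ by \eqref{eq:alg} and \eqref{eq:steps}, so
\begin{equation}\label{eq:u}
u(x_{t+1},s_{t+1})\le u(x_t,s_{t+1})+O(\eta).
\end{equation}

\paragraph{Step 4: the potential.}
Define
\[
W_t=\sum_{i=1}^3p_i\frac{\beta_t}{\kappa^i_t}N(e^i_t)+\beta_tu(x_t,s_t).
\]
The first term is $N(e^1_t)$. The other three are nonnegative, and are $O(\eta)$ by \eqref{eq:steps}. Hence
\begin{equation}\label{eq:sandwich}
\norm{e^1_t}\le W_t\le\norm{e^1_t}+O(\eta).
\end{equation}
The coefficients $\beta_t/\kappa^i_t$ and $\beta_t$ are nonincreasing in $t$ and multiply nonnegative quantities. We may therefore bound $W_{t+1}$ from above using the coefficients of time $t$. Applying first \eqref{eq:one} and \eqref{eq:u}, then \eqref{eq:xi}, and finally \eqref{eq:drift} and \eqref{eq:sandwich}, we get
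\begin{align*}
W_{t+1}&\le W_t+\beta_t\big(f(x_t,o_t)+u(x_t,s_{t+1})-u(x_t,s_t)+O(\eta)\big)\\
&=W_t+\beta_t\big(\bar f(x_t)+\xi_{t+1}+O(\eta)\big)\\
&\le W_t-m\beta_t(W_t-R)+\beta_t\xi_{t+1},
\end{align*}
where $R=B\epsilon_0/m+C_0\eta$ and $C_0$ is a sufficiently large constant. By \eqref{eq:sandwich} we can also arrange that $W_{n_0}\le\norm{e^1_{n_0}}+R$. Lemma~\ref{lem:scalar} now applies to
\[
Y_t=W_t-R-\norm{e^1_{n_0}}\prod_{j=n_0}^{t-1}(1-m\beta_j).
\]
Put $D=2m/(G^2c_\beta)$. With probability at least $1-\sum_{j\ge n_0}\exp(-D\delta^2j^\sigma)$, we have $Y_n\le2\delta$ for all $n\ge n_0$. On this event,
\[
\norm{\theta_n-\theta^*}\le W_n\le\exp\big(-m\,b_{n_0}(n-1)\big)\norm{\theta_{n_0}-\theta^*}+R+2\delta .
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:PB}]
Let $T(\theta)=\theta+\nabla L(\theta)$. Cauchy--Schwarz gives $\langle T(\theta)-T(\theta'),\theta-\theta'\rangle\le\alpha\norm{\theta-\theta'}^2$, so Assumption~\ref{as:conc} holds with $m=1-\alpha$. Apply Theorem~\ref{thm:main} with this $m$, and intersect its event with $\{\norm{\theta_{n_0}-\theta^*}\le\varepsilon\}$.

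For $j\ge n_0$ we have $\omega(j)\ge j^{-\sigma}$ in both cases. Since $\delta\le1$, it follows that $\delta^2j^\sigma\ge\delta^4/\omega(j)$, which gives the stated probability.

For the radius, recall that the error never exceeds $2U_\theta$. The term $B\eapp/m$ may thus be replaced by
\[
\min\{2U_\theta,B\eapp/m\}\le C_1\sqrt{\eapp},\qquad C_1=\sqrt{2U_\theta B/m}.
\]
Since $n_0^{-q}\le n_0^{(\nu-\sigma)/2}+n_0^{-\nu/2}$, we can take $C_2=C_3=C_0$. Take any $C_4$ with $C_4\sqrt{bk}\ge B(1+2/\lambda)\rho/m$. Finally, the denominator of $\Delta$ lies in $(0,1)$, so dividing by it only enlarges the radius.
\end{proof}

\begin{remark}
The particular $\alpha$ constructed in \citet{PB} is admissible in Corollary~\ref{cor:PB}. Their hypotheses involve Lipschitz constants $L_\mu$ and $L_\pi$ for $\mu_\theta$ and $\pi_\theta(\cdot|s)$ in $\ell_1$, and $L_v$ for $V^\theta(s)$. They amount to $M^2<2m$, where
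\[
M=U(L_\mu B+L_\pi B+K)+L_vB,\qquad U=U_r\Big(1+\frac{2b}{1-k}\Big).
\]
Dropping from \eqref{eq:pg} the terms that depend only on $s$ gives $\nabla L(\theta)=\EE_\theta[(r(s,a)+V^\theta(s'))\psi_\theta(s,a)]$, and $|r+V^\theta|\le U$ by Assumption~\ref{as:erg}. Changing $\mu_\theta$, $\pi_\theta$, $\psi_\theta$ and $V^\theta$ one at a time shows that $\nabla L$ is $M$-Lipschitz. Expanding $\norm{T(\theta)-T(\theta')}^2$ then gives their modulus $\alpha=\sqrt{1-2m+M^2}$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Put $\Lambda_n=\log(4n^2/\epsilon_1)>1$. For each $n\in\{1,2,4,\dots\}$, apply Theorem~\ref{thm:main} with $n_0=n$ and $\delta=\delta_n=\sqrt{\Lambda_n/(Dn)}$. Its failure probability is at most
\[
\sum_{j\ge n}e^{-\Lambda_nj/n}\le(1+n/\Lambda_n)e^{-\Lambda_n}\le\frac{\epsilon_1}{2n}.
\]
These bounds sum to $\epsilon_1$. We work on the event that none of the applications fails.

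For every $n\ge1$ let $R_n=2\delta_n+B\epsilon_0/m+C_0n^{-q}$ and $Q_n=\norm{\theta_n-\theta^*}/R_n$, with $\delta_n$ given by the same formula. The sequence $\sqrt nR_n$ is nondecreasing because $q<1/2$. Also $m\,b_n(2n-1)\ge mc_\beta/2\ge1/2$. So when $n$ is a power of two,
\[
Q_{2n}\le\sqrt{2/e}\,Q_n+\sqrt2,\qquad Q_t\le\sqrt2\,(Q_n+1)\quad(n\le t\le2n).
\]
As $2<e$ and $Q_1\le2U_\theta/C_0$, the sequence $Q_t$ is bounded by a constant.
\end{proof}

\subsection{Proof of Lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:poisson}}\label{sec:poisson}

On a compact set, sums and products of Lipschitz matrix functions are Lipschitz. So is the inverse of an everywhere invertible one: it is continuous, hence bounded, and $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$.

The matrix $H_\theta=I-P_\theta+\one\one^\top$ is Lipschitz by Assumption~\ref{as:pol}, and $\mu_\theta^\top H_\theta=\one^\top$. If $H_\theta y=0$, then $\one^\top y=0$, so $y=P_\theta y$. Iterating and using Assumption~\ref{as:erg} gives $y=(\mu_\theta^\top y)\one$. A constant vector with zero sum vanishes, so $H_\theta$ is invertible.

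Set $Z_\theta=H_\theta^{-1}$. Then $\mu_\theta^\top=\one^\top Z_\theta$, and $H_\theta Z_\theta=I$ reads $(I-P_\theta)Z_\theta=I-\one\mu_\theta^\top$. By the first paragraph, the maps $Z_\theta$, $\mu_\theta$, $L(\theta)$, $\Ab_\theta$ and $\mathbf b_\theta$ are Lipschitz in turn. So is $v^*(\theta)=-\Ab_\theta^{-1}\mathbf b_\theta$, since a negative definite matrix is invertible.\qed

\subsubsection{Proof of Lemma~\ref{lem:scalar}}

Suppose that $Y_n>2\delta$, and let $j$ be the last index in $[n_0,n)$ with $Y_j\le\delta$. Since $1-m\beta_j\ge0$ and $Y_t>\delta$ for $j<t<n$, we have
\[
Y_{j+1}\le\delta+\beta_j(\xi_{j+1}-m\delta),\qquad
Y_{t+1}\le Y_t+\beta_t(\xi_{t+1}-m\delta)\quad(j<t<n).
\]
Adding these inequalities gives
\[
S_{j,n}:=\sum_{t=j}^{n-1}\beta_t(\xi_{t+1}-m\delta)>\delta .
\]
The probability in the lemma is therefore at most $\sum_{j\ge n_0}\PP(\sup_{n\ge j}S_{j,n}>\delta)$.

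Now fix a deterministic $j$ and put $z=2m\delta/(G^2\beta_j)$. For $t\ge j$, convexity of the exponential and $\beta_t\le\beta_j$ give
\[
\EE\big[e^{z\beta_t\xi_{t+1}}\mid\FF_t\big]\le\cosh(z\beta_tG)\le e^{z^2\beta_t^2G^2/2}\le e^{z\beta_tm\delta}.
\]
Thus $(e^{zS_{j,n}})_{n\ge j}$ is a nonnegative supermartingale that starts at $1$. Ville's inequality \citep{Ville} states that such a process ever reaches a level $y>0$ with probability at most $1/y$. Hence
\[
\PP\Big(\sup_{n\ge j}S_{j,n}>\delta\Big)\le e^{-z\delta}=\exp\Big(-\frac{2m\delta^2}{G^2\beta_j}\Big),
\]
and summing over $j$ completes the proof.\qed

\end{document}
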